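# Sharp limits on private entity resolution with linking codes via pinning and coalescing maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider two data providers who link their records by sending a keyed $\ell$-bit code of each personal identifier to a coordinator. The coordinator must recognise two noisy versions of one identifier, yet should learn nothing about the identifier itself. This is the first phase of the federated learning system of Hardy et al. (2017), where the codes are Bloom filters. We ask how many records *any* code can protect statistically, when the key may be arbitrarily long and the matching rule is arbitrary.

We give one attack that applies to every code, and we show that its exponent is optimal. For Gaussian identifiers of dimension $d$ whose two versions have correlation $\rho$, the best code protects
$$\exp\Big((1+o(1))\,\frac{\ln \ell\,\ln d}{2\ln(1/\rho)}\Big)$$
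records. For strings we obtain the exact exponent over large alphabets, and the exponent within a factor of two over smaller ones. Thus codes of polynomial length can protect quasi-polynomially many records, and no more. The proof rests on a new pinning inequality for *neighbouring* points, whose cost is logarithmic in the number of possible codes.

## 1 Introduction

Learning from vertically partitioned data starts with finding which rows describe the same person. Hardy et al. (2017) assign this task to a coordinator. Each provider turns its identifiers into *cryptographic longterm keys* (CLKs), a kind of keyed Bloom filter, and the coordinator links the codes that are similar. Their security evaluation relies on this encoding to keep the identifiers from the coordinator. A footnote cautions that poor parameter choices permit attacks.

It is natural to hope that better parameters, or a better code, would settle the matter. Several hardened codes have since been proposed and then broken. Those attacks exploit particular encodings or similarity measures. They leave open whether some short code, perhaps with an enormous key and an algebraic matching rule, could hide exponentially many records.

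**Contributions** — We determine how far this phase of the system can be improved.

- First, we prove an impossibility result for all codes. For strings of $d$ symbols over an alphabet of size $q$, an attacker who knows the identifiers behind $(O(\ell))^{2+\ln(qd)/\ln(1/\rho)}$ random codes can forge a key that links almost as well as the real one. No assumption is made on the key, the encoder or the matcher.
- Second, we show that the exponent of the attack is exact for Gaussian identifiers and for large alphabets, and within a factor of two otherwise. One of the two codes that attain these bounds works with the coordinator's existing Dice comparison.
- Third, we bound what can be gained by masking out most true matches. A private code passes only a polynomially small fraction of a large database to the learner.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 describes the two codes, Section 5 states the results, and Section 6 concludes. All proofs are in the appendix.

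## 2 Related work

CLKs are due to Schnell et al. (2011). Kuzu et al. (2011) and Niedermeyer et al. (2014) attack Bloom filter encodings, and Vidanage et al. (2020) attack several encodings by aligning similarity graphs. Armknecht et al. (2023) add a diffusion layer, which Armknecht and Schäfer (2026) break and replace. The follow-up of Nock et al. (2021) to Hardy et al. concerns a different question, the effect of linkage errors on learning.

Boldyreva and Chenette (2014) show that fuzzy searchable encryption needs long ciphertexts if it must handle general closeness relations with optimal security. Our bound holds for fixed, natural noise models, random inputs and imperfect matching. Riazi et al. (2016) hash several locality-sensitive values together in order to hide the distance between dissimilar records. Our tuple code follows that idea and the coordinate sampling of Indyk and Motwani (1998). Our polynomial sketch applies sign projections (Charikar, 2002) in a kernel feature space, as in Kulis and Grauman (2009). We claim the optimality of these designs, not their invention.

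Two general techniques come closest to our attack. Noise-stable Boolean functions can be learned through their low-degree Fourier coefficients (Linial et al., 1993; Klivans et al., 2004). This helps when the codes of a true pair tend to agree bit by bit, but a general code need have no noise-stable bit.

The second technique is pinning (Montanari, 2008; Raghavendra and Tan, 2012): revealing a few random values of a random function makes its values at two *independent* points nearly independent. Barak et al. (2011) extend this to neighbouring vertices of a graph. Their cost is governed by the number of eigenvalues above a threshold that is inverse polynomial in the alphabet size. With $2^\ell$ possible codes this gives $d^{O(\ell)}$ on the noisy cube, which is exponential once $\ell$ is of order $d$. We reduce $\ell$ to $\log\ell$ in that exponent. Our argument borrows coalescing random maps from Propp and Wilson (1996) and, in the Gaussian case, the Poisson representation of Li and El Gamal (2018).

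| Approach | Any encoder | Any matcher | Known pairs |
|---|---|---|---|
| Attacks on specific encodings | no | no | scheme-specific |
| Low-degree learning | yes | no | $d^{O(\log \ell)}$ |
| Barak et al. (2011) | yes | yes | $d^{O(\ell)}$ |
| This paper | yes | yes | $d^{O(\log \ell)}$, tight |

*Table 1: What each method yields when applied to binary identifiers with fixed noise.*

## 3 Security environment and primitives

**Identifiers** — Fix $\rho\in(0,1)$ and put $\beta=\ln(1/\rho)$. A *true pair* $(x,x')$ consists of the versions of one identifier held by providers $\mathsf A$ and $\mathsf B$. We use two models.

- In the *token model*, $x\in[q]^d$ has independent coordinates, such as characters or fields, and $q\ge2$. To form $x'$, each coordinate is independently kept with probability $\rho$ and otherwise redrawn from its distribution.
- In the *Gaussian model*, suited to embeddings, $x\sim\mathcal N(0,I_d)$ and $x'=\rho x+\sqrt{1-\rho^2}\,g$, where $g\sim\mathcal N(0,I_d)$ is independent of $x$.

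Throughout, $y$ is the identifier of an unrelated entity, an independent copy of $x$.

**Linking codes** — The providers share a key, and encode each record separately.

**Definition 1.** An *$\ell$-bit linking code* consists of a random key $K$, independent of the data, two encoders $F_K,G_K$ with values in $\{0,1\}^\ell$, and a *matcher* that accepts or rejects a pair of codes without seeing $K$. The encoders may use fresh coins for every record. Put
$$Z=F_K(x),\qquad Z'=G_K(x'),\qquad Z''=G_K(y).$$
The *recall* $r$ is the probability that $(Z,Z')$ is accepted. The *false-match rate* $f$ is the probability that $(Z,Z'')$ is accepted.

The key may take values in any standard Borel space, so it may contain the full tables of ideal hash functions. The coins cover salts and random bit flips. In Hardy et al., the matcher corresponds to the similarity threshold that a pair must pass for its mask bit to be one.

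**Security model** — The coordinator follows the protocol and is computationally unbounded. Let $P_n=(x_i,Z_i)_{i\le n}$ be $n$ independent identifiers together with their codes $Z_i=F_K(x_i)$. We call these *known pairs*. Information is measured in nats.

**Definition 2.** The *leakage* after $n$ known pairs is $\Lambda(n)=I(x;Z\mid P_n)$. We let $N(\ell)$ be the largest $n$ for which some $\ell$-bit code has $r\ge1/2$, $f\le1/n$ and $\Lambda(n)\le1$.

Since $x$ is independent of $P_n$, we have $\Lambda(n)=I(x;Z,P_n)$, which is nondecreasing in $n$. Leakage also bounds from below what a database reveals with no known pairs at all. By the chain rule,
$$I(x_1,\dots,x_{2n};Z_1,\dots,Z_{2n})\ \ge\ \sum_{i<2n}\Lambda(i)\ \ge\ n\Lambda(n).$$

## 4 Privacy-preserving entity resolution with two codes

Both codes have $F_K=G_K$, a degree $1\le k\le d$ and a size parameter $D$. In this section tokens are uniform.

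**Tuple code** — Let $D=q^k$, $b=\lceil\log_2D\rceil$ and $\ell=hb$. The key consists of $h$ uniform $k$-subsets $S_1,\dots,S_h$ of $[d]$ and $h$ uniform functions $[q]^k\to\{0,1\}^b$, all independent. Block $j$ of the code is the $j$th function applied to $x_{S_j}$. The matcher accepts when the two codes agree in some block.

**Polynomial sketch** — For tokens, let $e(1),\dots,e(q)\in\mathbb R^{q-1}$ be the unit vertices of a regular simplex centred at the origin, and let $D=\binom dk(q-1)^k$. In the Gaussian model, let $e(a)=a$ and $D=\binom dk$. Define
$$\psi(x)=\binom dk^{-1/2}\bigoplus_{|S|=k}\ \bigotimes_{i\in S}e(x_i)\in\mathbb R^D,\qquad \bar\psi(x)=\frac{\psi(x)}{\|\psi(x)\|}.$$
The key consists of independent vectors $g_1,\dots,g_\ell\sim\mathcal N(0,I_D)$. Bit $j$ of the code is $\operatorname{sign}\langle g_j,\psi(x)\rangle$. The matcher accepts $z,z'\in\{\pm1\}^\ell$ when $\langle z,z'\rangle\ge\ell\rho^k/5$.

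If the two signs are written as $10$ and $01$, this matcher is a threshold on the Dice coefficient. The sketch can therefore replace CLKs with no change to the coordinator's comparison. Encoding takes time of order $\ell D$.

## 5 Theoretical assessment of the linkage component

### 5.1 One attack for all codes

Given $P_n$, the attacker draws $m$ uniformly from $\{0,\dots,n-1\}$ and keeps $P=(m,P_m)$. It samples a key $\hat K$ from the conditional law of $K$ given $P$, and forges the code $\hat Z=F_{\hat K}(x)$. Let $\hat r$ and $\hat f$ be the probabilities that the matcher accepts $(\hat Z,Z')$ and $(\hat Z,Z'')$. Here $Z'$ and $Z''$ are genuine codes made with $K$.

**Theorem 1.** *Take any $\ell$-bit linking code and $\varepsilon\in(0,1]$. Assume one of the following.*

*(a) Identifiers follow the token model, with any token distributions, and*
$$n\ge(11\ell/\varepsilon)^{2+\ln(qd)/\beta}.$$

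*(b) Identifiers follow the Gaussian model, $\eta>0$, and*
$$n\ge(\ell/\varepsilon)^{(1+\eta)\ln d/(2\beta)},$$
*with $d\ge C$ and $C\le\ell/\varepsilon\le e^{d/4}$ for a suitable constant $C=C(\rho,\eta)$.*

*Then*
$$I(Z;Z'\mid x,x',P)\le\varepsilon.\tag{1}$$
*Consequently,*
$$\sqrt{\hat r}\ge\sqrt r-\sqrt\varepsilon,\qquad \hat f\le2\Big(f+\frac\ell n\Big),\tag{2}$$
$$\Lambda(n)\ge r\ln\frac{r}{2e(f+\ell/n)}-\varepsilon.\tag{3}$$

(Proof in Appendix III.) By (2), the attacker can encode a public register under $\hat K$ and link it to $\mathsf B$'s codes. Among $s$ candidates that include the right person, that person alone is accepted with probability at least $\hat r-s\hat f$.

For a key of small entropy, (1) is easy: it holds once $n\ge H(K)/\varepsilon$ (Appendix I). The key of a CLK is a table of positions for each possible $n$-gram, so CLKs fall after a number of known pairs proportional to the size of that table. The content of Theorem 1 is that enlarging the key eventually stops helping. Short codes that tolerate noise can use only a limited part of their key for matching.

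### 5.2 Guarantees for the two codes

**Theorem 2.** *Let $v=\exp(3k^2/(\rho^2d))-1$. Both codes of Section 4 satisfy $\Lambda(n)\le\ell n/D$ for every $n$. The tuple code has*
$$r\ge1-4v-e^{-h\rho^k/2},\qquad f\le2\ell/D.$$
*The polynomial sketch has*
$$r\ge1-24v-e^{-\ell\rho^{2k}/200},\qquad f\le\frac{100}{D\rho^{2k}}+e^{-\ell\rho^{2k}/200}.$$

(Proof in Appendix IV.) The leakage bound holds for any $n$ known identifiers chosen independently of the key and the target. They may, for example, include both providers' versions of all other entities.

### 5.3 The optimal number of protected records

**Theorem 3.** *Fix $\rho$, let $d\to\infty$, and suppose that*
$$(\ln qd)^{\omega(1)}\le\ell\le\exp(d^{o(1)}),$$
*where $q$ is read as $2$ in the Gaussian model.*

*(a) In the Gaussian model,*
$$\ln N(\ell)=(1+o(1))\frac{\ln\ell\,\ln d}{2\beta}.$$

*(b) For uniform tokens with $q=d^{\omega(1)}$,*
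$$\ln N(\ell)=(1+o(1))\frac{\ln\ell\,\ln q}{\beta}.$$

*(c) For uniform tokens with any $q\ge2$,*
$$\Big(\frac12-o(1)\Big)\frac{\ln\ell\,\ln(qd)}{\beta}\le\ln N(\ell)\le(1+o(1))\frac{\ln\ell\,\ln(qd)}{\beta}.$$

*The lower bounds are attained with $r\to1$, $nf\to0$ and $\Lambda(n)\to0$.*

(Proof in Appendix V.) In (a) and (b), the transition is abrupt on the scale of $\ln n$. Just below the threshold, leakage can vanish. Just above it, (3) shows that every code with $r\ge1/2$ and $f\le1/n$ leaks at least $(r-o(1))\ln n$ nats per record. Singling out one person among $n$ takes $\ln n$ nats.

### 5.4 The number of examples left for learning

The encrypted mask of Hardy et al. lets the learner ignore unlinked rows. One might therefore accept a low recall in return for privacy. Leakage should then be compared with $r$, since a code could hide most records perfectly and expose exactly those it links.

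**Theorem 4.** *In the token model, let $\alpha=\beta/(2\beta+\ln(qd))$. Every $\ell$-bit code with $f\le1/n$ and $\Lambda(n)\le r$ satisfies*
$$r<11\,\ell\,n^{-\alpha}.$$

(Proof in Appendix VI.) Out of $n$ common entities, the learner then receives fewer than $11\ell n^{1-\alpha}$ correctly linked examples in expectation.

For comparison, a tuple code with one block has $r\ge\rho^k$ and meets both hypotheses for $n\le(\rho q)^k/(2\ell)$. So the exponent $\alpha\approx\beta/\ln q$ is the right one for large alphabets.

## 6 Conclusion

The linkage phase of Hardy et al. can be improved well beyond CLKs while keeping the same comparison rule. The improvement stops at a quasi-polynomial number of records, whatever encoder and matcher are used.

The results have limits. For small alphabets, the factor of two in Theorem 3(c) remains open. The bounds describe growth rates, and for short identifiers with few errors the threshold in Theorem 1 can exceed $q^d$. Our two codes do not hide how similar the two versions of a matched identifier are. Finally, the attack is not claimed to be efficient. It leaves room for computational tools such as multi-input functional encryption (Goldwasser et al., 2014), and for protocols that interact or encode records jointly.

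# Appendix

Section I fixes notation, Section II proves the helper theorem, and Sections III–VI prove Theorems 1–4. Auxiliary results carry letters.

## I Notations

We write the encoders' coins explicitly: $Z=F_K(x,c)$ and $Z'=G_K(x',c')$, with $c,c'$ independent and uniform in $[0,1]$. A code has entropy at most $\ell\ln2\le\ell$. The restriction of a function $U$ to a set $W$ is $U|_W$. The divergence between two Bernoulli laws satisfies
$$\mathrm{kl}(a\|b)\ge(\sqrt a-\sqrt b)^2,\qquad \mathrm{kl}(a\|b)\ge a\ln\frac a{eb}.\tag{4}$$
The first inequality is the usual comparison with Hellinger distance. The second follows from $(1-a)\ln(1-a)\ge-a$.

We use ordinary pinning in the following form.

**Lemma A.** *Let $V$ be a function of $K$ and of auxiliary randomness independent of $(K,P_n,m,x,c)$. Then $I(x,Z;V\mid P)=I(P_n;V)/n$.*

*Proof.* Given $m$, the pair $(x,Z)$ may be taken to be the known pair number $m+1$. The left side is then $\frac1n\sum_{m<n}I(x_{m+1},Z_{m+1};V\mid P_m)$, and the chain rule applies. ∎

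For example, $Z$ and $Z'$ are independent given $(K,x,x',P)$. Taking $V=K$ gives $I(Z;Z'\mid x,x',P)\le I(Z;K\mid x,P)\le H(K)/n$.

## II Helper Theorem

Let $(\omega,\omega')$ be an exchangeable pair of random points of a space $\Omega$. Let $\varphi:\Omega\to\Omega$ be a random map that *represents* this pair: if $\varphi$ is independent of $\omega$, then $(\omega,\varphi(\omega))$ has the law of $(\omega,\omega')$.

Take independent copies $\varphi_1,\varphi_2,\dots$ of $\varphi$, and put $\Phi_T=(\varphi_1,\dots,\varphi_T)$. A *word of length $j$ in $\Phi_T$* is a composition
$$\varphi_{a_1}\circ\dots\circ\varphi_{a_j},\qquad a_1<\dots<a_j\le T.$$
The newest map is applied first, and the empty word is the identity. There are $\binom Tj$ words of length $j$.

**Theorem B.** *Fix integers $J,t\ge1$. Let $R_0\subseteq\dots\subseteq R_t\subseteq\Omega$, with $R_T$ determined by $\Phi_T$. Suppose that for each $T\le t$, with probability at least $1-\gamma$, all words of length $J$ in $\Phi_T$ send $\omega$ into $R_T$.*

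*Let $U$ be a random function from $\Omega$ to a set of size at most $e^L$, and let $P$ be a random variable. Suppose that $(U,P)$, $(\omega,\omega')$ and $\Phi_t$ are mutually independent. Then*
$$\frac1t\sum_{T=0}^{t-1}I\big(U(\omega);U(\omega')\ \big|\ \omega,\omega',\Phi_T,U|_{R_T},P\big)\le JL\Big(\frac1t+\gamma\Big).$$

The proof reveals $U$ on two trees of points, rooted at $\omega$ and $\omega'$, and forgets their layers alternately. Forgetting a layer of one tree costs little, because that tree would be a branch of the other if one more map were added.

*Proof.* For $0\le j\le J+1$, define
$$W_j^T(\omega)=R_T\cup\{w(\omega):\ w\text{ a word in }\Phi_T\text{ of length }i,\ j\le i<J\}.$$
These sets decrease with $j$ and increase with $T$. For $j\ge J$ they equal $R_T$. Write $\Gamma=U(\omega)$ and $\Gamma'=U(\omega')$, and set
$$H_j(T)=H\big(\Gamma\ \big|\ \omega,\Phi_T,U|_{W_j^T(\omega)},P\big)\in[0,L].$$
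Fix $T<t$. Put $X_j=U|_{W_j^T(\omega)}$ and $Y_j=U|_{W_j^T(\omega')}$. In Steps 1 and 2, all entropies and informations are also conditioned on $(\omega,\omega',\Phi_T,P)$.

*Step 1: adding one map.* We claim that for $1\le j\le J$,
$$I(\Gamma;Y_{j-1}\mid X_j)\le H_j(T)-H_j(T+1)+\gamma L.\tag{5}$$
We may take $\omega'=\varphi_{T+1}(\omega)$, since this preserves the joint law of $(\omega,\omega',\Phi_T,U,P)$. If $w$ is a word of length $i$ in $\Phi_T$, then $w\circ\varphi_{T+1}$ is a word of length $i+1$ in $\Phi_{T+1}$, and it sends $\omega$ to $w(\omega')$. The hypothesis on $R_{T+1}$ covers the case $i+1=J$. Hence, with probability at least $1-\gamma$,
$$W_j^T(\omega)\cup W_{j-1}^T(\omega')\subseteq W_j^{T+1}(\omega).\tag{6}$$

For a fixed point $o$ and a fixed set $W$, let $\mathcal H(o,W)$ be the entropy of $U(o)$ given $(U|_W,P)$. It lies in $[0,L]$ and decreases as $W$ grows. Since $(U,P)$ is independent of $(\omega,\Phi_{T+1})$,
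$$\begin{aligned}
H(\Gamma\mid X_j)&=\mathbb E\,\mathcal H\big(\omega,W_j^T(\omega)\big)=H_j(T),\\
H(\Gamma\mid X_j,Y_{j-1})&=\mathbb E\,\mathcal H\big(\omega,W_j^T(\omega)\cup W_{j-1}^T(\omega')\big)\ge H_j(T+1)-\gamma L,
\end{aligned}$$
where the inequality uses (6). Subtracting proves (5).

*Step 2: forgetting layers.* For $0\le j\le J$, exchangeability lets us define
$$I_j=I(\Gamma;\Gamma'\mid X_j,Y_{j+1})=I(\Gamma;\Gamma'\mid X_{j+1},Y_j).$$
We have $I_0=0$, because $\omega\in W_0^T(\omega)$. For $j\ge1$, the variable $Y_{j+1}$ is a function of $Y_{j-1}$. Therefore
$$\begin{aligned}
I_j&\le I(\Gamma;\Gamma',Y_{j-1}\mid X_j,Y_{j+1})\\
&=I(\Gamma;Y_{j-1}\mid X_j,Y_{j+1})+I(\Gamma;\Gamma'\mid X_j,Y_{j-1})\\
&\le I(\Gamma;Y_{j-1}\mid X_j)+I_{j-1}.
\end{aligned}$$
Together with (5), this gives
$$I_J\le\sum_{j=1}^J\big(H_j(T)-H_j(T+1)\big)+J\gamma L.$$

*Step 3: averaging.* The quantity $I_J$ is the $T$th term in the statement. On summing over $T$, each of the $J$ differences telescopes to at most $L$. ∎

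## III Proof of Theorem 1

### III.1 From pinned sets to known pairs

The attacker never sees $U|_{R_T}$. The next lemma shows that random known pairs serve equally well, provided $U|_{R_T}$ has small entropy.

**Lemma C.** *Let $(\omega,\omega')$ and $\varphi$ be as in Section II. Suppose a map $\pi$ satisfies $\pi(\omega)=(x,c)$ and $\pi(\omega')=(x',c')$, a true pair with independent coins. Let $Q_0\subseteq\dots\subseteq Q_t$ be finite sets, with $Q_T$ determined by $\Phi_T$. Suppose that the sets $R_T=\pi^{-1}(Q_T)$ meet the hypothesis of Theorem B, and that $\mathbb E|Q_T|\le M$ for $T<t$. Then every $\ell$-bit code satisfies*
$$I(Z;Z'\mid x,x',P)\le2\ell J\Big(\frac1t+\gamma\Big)+\frac{2\ell M}n.\tag{7}$$

*Proof.* Take $U=(F_K\circ\pi,\,G_K\circ\pi)$ and $L=2\ell$. Draw $T$ uniformly from $\{0,\dots,t-1\}$, and let $V=(T,\Phi_T,U|_{R_T})$. Theorem B bounds $I(Z;Z'\mid\omega,\omega',V,P)$ by the first term of (7).

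The pair $(\omega,\omega')$ is independent of $(K,V,P)$, and it affects the codes only through $(x,c,x',c')$. So we may condition on $(x,c,x',c')$ instead. Moreover, $c$ is independent of $(Z',c',x,x',V,P)$, and symmetrically for $c'$. Hence
$$I(Z;Z'\mid x,x',V,P)\le I(Z,c;Z',c'\mid x,x',V,P)=I(Z;Z'\mid x,c,x',c',V,P).$$

It remains to remove $V$. By the chain rule,
$$I(Z;Z'\mid x,x',P)\le I(Z;Z'\mid x,x',V,P)+I(Z;V\mid x,P).$$
We dropped $x'$ from the last term because it is independent of $(Z,V,P)$ given $x$. By Lemma A, that term is at most $I(P_n;V)/n$. Since $(T,\Phi_T)$ is independent of $P_n$,
$$I(P_n;V)\le H(U|_{R_T}\mid T,\Phi_T)\le2\ell M.\qquad∎$$

### III.2 Inequality (1) for tokens

Let $\Omega=[q]^d\times[0,1]$, and let $\pi$ be the identity. To draw $\varphi$, select each coordinate independently with probability $1-\rho$, and draw a fresh identifier and a fresh coin. The map overwrites the selected coordinates and the coin with these fresh values. It represents the exchangeable pair $((x,c),(x',c'))$.

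Set $J=\lceil\ln(qd)/\beta\rceil$ and $t=\lceil4J\ell/\varepsilon\rceil$. Let $Q_T$ be the union of the images of all words of length $J$ in $\Phi_T$. Then $\gamma=0$, and the first term of (7) is at most $\varepsilon/2$.

A word of length $J$ consists of $J$ independent maps. It leaves each coordinate untouched independently with probability $\rho^J$. The expected size of its image is therefore
$$\big(1+(q-1)\rho^J\big)^d\le e^{qd\rho^J}\le e.$$
For $T<t$, the number of such words is $\binom TJ\le(eT/J)^J\le(11\ell/\varepsilon)^J$. So we may take $M=e(11\ell/\varepsilon)^J$. Since $4e<11$, the second term of (7) is at most $\varepsilon/2$ once $n\ge(11\ell/\varepsilon)^{J+1}$. Assumption (a) guarantees this.

### III.3 Inequality (1) for Gaussian identifiers

Here the natural maps contract but never merge points. We reserve a small part of the noise to do the merging.

Choose $\theta\in(\rho,1)$ with $\beta/\ln(1/\theta)<1+\eta$. Put $a=\sqrt{\rho/\theta}$ and $\sigma=\sqrt{1-a^2}$. For $u\in\mathbb R^d$, let $\nu_u$ be the density of $\mathcal N(au,\sigma^2I_d)$.

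Let $\xi$ be a Poisson process of points $(s,\tau)\in\mathbb R^d\times(0,\infty)$ with Lebesgue intensity. By the mapping theorem, for fixed $u$ the points $(s,\tau/\nu_u(s))$ form a Poisson process of intensity $\nu_u(s)\,ds\,d\tau$. This has two consequences.

1. The point minimising $\tau/\nu_u(s)$ has position $s(u,\xi)\sim\nu_u$. The minimum is a standard exponential variable, independent of that position.
2. The expected number of points with $\tau/\nu_u(s)\le\lambda$ is $\lambda$.

*The representation.* Let $\omega=(u,\xi,c)$ have independent components, with $u\sim\mathcal N(0,I_d)$. Define
$$\pi(u,\xi,c)=\big(s(u,\xi),c\big),\qquad \varphi(u,\xi,c)=\big(\theta u+\sqrt{1-\theta^2}\,g,\ \xi^*,\ c^*\big),$$
where $(g,\xi^*,c^*)$ is an independent copy of $\omega$. The pair $(\omega,\varphi(\omega))$ is exchangeable. By fact 1, its two identifiers are jointly Gaussian and standard, with cross-covariance $a^2\theta I_d=\rho I_d$. They form a true pair.

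*The pinned sets.* Set
$$J=\Big\lceil\frac{\ln(2\sqrt d/\sigma)}{\ln(1/\theta)}\Big\rceil,\quad t=\Big\lceil\frac{8J\ell}\varepsilon\Big\rceil,\quad B=\Big(\frac{25\ell}\varepsilon\Big)^J,\quad p=\Big\lceil\sqrt{\ln(tB)}\Big\rceil.$$
Since $t\le9J\ell/\varepsilon$, there are at most $(et/J)^J\le B$ words of length $J$ in $\Phi_t$. Such a word $w$ sends $(u,\xi,c)$ to $(\theta^Ju+b_w,\xi_w,c_w)$. Here $b_w$ depends only on the Gaussian vectors of the maps, and $(\xi_w,c_w)$ comes from the map applied last. Define
$$Q_T=\big\{(s,c_w):\ w\text{ a word of length }J\text{ in }\Phi_T,\ (s,\tau)\in\xi_w,\ \tau/\nu_{b_w}(s)\le e^{3p}\big\}.$$
By fact 2, we may take $M=Be^{3p}$.

*The failure probability.* Condition on $u$ and on the Gaussian vectors of the maps, and suppose $\|u\|\le2\sqrt d$. Then $\delta=a\theta^J\|u\|/\sigma$ is at most $1$. Let $(s,\tau)$ be the point that $\pi$ selects at $w(\omega)$. By fact 1,
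$$\frac\tau{\nu_{b_w}(s)}=\frac\tau{\nu_{\theta^Ju+b_w}(s)}\cdot\frac{\nu_{\theta^Ju+b_w}(s)}{\nu_{b_w}(s)}$$
has the law of $E\,e^{\delta\zeta+\delta^2/2}$, where $E$ is standard exponential and $\zeta$ is an independent standard normal. Its $p$th moment is
$$p!\,e^{\delta^2(p^2+p)/2}\le e^{2p^2}.$$
By Markov's inequality, it exceeds $e^{3p}$ with probability at most $e^{-p^2}\le1/(tB)$.

Gaussian concentration gives $\Pr[\|u\|>2\sqrt d]\le e^{-d/2}$. This is at most $1/t$ for large $d$, because $\ell/\varepsilon\le e^{d/4}$. A union bound over words now gives $\gamma\le2/t$.

The first term of (7) is thus at most $3\varepsilon/4$. The second is at most $\varepsilon/4$ once $n\ge8\ell Be^{3p}/\varepsilon$. As $\min(d,\ell/\varepsilon)\to\infty$, the logarithm of this threshold is
$$(1+o(1))\,J\ln(\ell/\varepsilon)=(1+o(1))\,\frac{\ln d\,\ln(\ell/\varepsilon)}{2\ln(1/\theta)}.$$
By the choice of $\theta$, assumption (b) suffices when $C$ is large enough.

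### III.4 Forgery and leakage

Given $(x,x',P)$, the forged code $\hat Z$ has the same law as $Z$ and is independent of $Z'$. So the left side of (1) is the divergence of the law of $(x,x',P,Z,Z')$ from that of $(x,x',P,\hat Z,Z')$. Applying the matcher gives $\mathrm{kl}(r\|\hat r)\le\varepsilon$.

Next, apply Lemma A with $V=(y,Z'')$. Since $y$ is independent of $P_n$,
$$I(x,Z;y,Z''\mid P)=\frac{I(P_n;Z''\mid y)}n\le\frac\ell n.$$
The left side is the divergence of the law of $(P,x,Z,y,Z'')$ from that of $(P,x,\hat Z,y,Z'')$. Hence $\mathrm{kl}(f\|\hat f)\le\ell/n$. The first inequality of (4) now yields both parts of (2).

Finally, given $P$, the codes $\hat Z$ and $Z''$ are independent, with the marginal laws of $Z$ and $Z'$. Thus $\mathrm{kl}(r\|\hat f)\le I(Z;Z'\mid P)$. On the other hand,
$$I(Z;Z'\mid P)\le I(Z;x,x'\mid P)+I(Z;Z'\mid x,x',P)\le\Lambda(n)+\varepsilon,$$
because $I(Z;x,x'\mid P)=I(Z;x\mid P)$ is an average of $\Lambda(m)$ over $m<n$. The second inequality of (4), together with (2), gives (3). ∎

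## IV Proof of Theorem 2

**Lemma D.** *Let $X_1,\dots,X_d$ be i.i.d. with mean $\mu\ge\rho$ and $\mathbb EX_1^2\le3$. The average of $\prod_{i\in S}X_i$ over all $k$-subsets $S$ has mean $\mu^k$ and variance at most $v\mu^{2k}$.*

*Proof.* The mean is clear. Let $\lambda=\mathbb EX_1^2/\mu^2\in[1,3/\rho^2]$, and let $S,S'$ be independent uniform $k$-subsets. The second moment divided by $\mu^{2k}$ is
$$\mathbb E\lambda^{|S\cap S'|}=\mathbb E\sum_{A\subseteq S}(\lambda-1)^{|A|}\mathbf 1[A\subseteq S']\le\Big(1+\frac{(\lambda-1)k}d\Big)^k\le1+v.\qquad∎$$

**Tuple code** — Let $X_i$ indicate that coordinate $i$ is kept. By Lemma D and Chebyshev's inequality, except with probability $4v$, at least a $\rho^k/2$ fraction of all $k$-subsets is kept whole. In that case, the probability that no $S_j$ is kept whole is at most $e^{-h\rho^k/2}$. For unrelated identifiers, each block agrees with probability at most $q^{-k}+2^{-b}\le2/D$. This proves the bounds on $r$ and $f$.

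For the leakage, condition on $x$, $P_n$ and the sets $S_j$. The blocks of $Z$ are then independent. Block $j$ is uniform unless $x$ agrees on $S_j$ with a known identifier, which has probability at most $n/D$. Hence
$$\Lambda(n)\le\ell\ln2-H(Z\mid x,P_n)\le\ell n/D.$$

**Polynomial sketch** — In both models,
$$\mathbb E\,\bar\psi(x)\bar\psi(x)^\top=I_D/D.\tag{8}$$
For tokens, this follows from $\|\psi\|=1$, $\mathbb Ee=0$ and $\mathbb Eee^\top=I/(q-1)$. In the Gaussian model, sign changes of coordinates show that the off-diagonal entries vanish. Permutations show that the diagonal entries are equal, and the trace is one. We also use the classical identity
$$\mathbb E[\operatorname{sign}\zeta\,\operatorname{sign}\zeta']=\tfrac2\pi\arcsin\kappa\tag{9}$$
for jointly Gaussian standard variables with correlation $\kappa$. For $\kappa\ge0$, the right side lies between $2\kappa/\pi$ and $\kappa$.

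*Recall.* Apply Lemma D to $X_i=\langle e(x_i),e(x_i')\rangle$, which has mean $\rho$, and to $X_i=\|e(x_i)\|^2$, which has mean one. Except with probability $16v+4v+4v$,
$$\langle\psi(x),\psi(x')\rangle\ge\tfrac34\rho^k,\qquad\|\psi(x)\|^2\le\tfrac32,\qquad\|\psi(x')\|^2\le\tfrac32.$$
Then $\langle\bar\psi(x),\bar\psi(x')\rangle\ge\rho^k/2$. Given the identifiers, the $\ell$ products of corresponding bits are independent, and by (9) their mean is at least $\rho^k/\pi>3\rho^k/10$. By Hoeffding's inequality, the matcher rejects with probability at most $e^{-\ell\rho^{2k}/200}$.

*False matches.* By (8), $\mathbb E\langle\bar\psi(x),\bar\psi(y)\rangle^2=1/D$. So this inner product exceeds $\rho^k/10$ with probability at most $100/(D\rho^{2k})$. Otherwise, the bit products have mean at most $\rho^k/10$, and Hoeffding's inequality applies again.

*Leakage.* Let $\Pi$ be the orthogonal projection onto the span of $\psi(x_1),\dots,\psi(x_n)$. The known codes are determined by the known identifiers and the vectors $\Pi g_j$. Condition on all of these and on $x$. The bits of $Z$ are then independent, with some means $\mu_j$. A sign with mean $\mu_j$ has entropy at least $\ln2-\mu_j^2$, so
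$$\Lambda(n)\le\ell\ln2-H(Z\mid x,P_n)\le\sum_j\mathbb E\mu_j^2.$$
Resampling $(I-\Pi)g_j$ gives a second copy of $\langle g_j,\bar\psi(x)\rangle$, conditionally independent of the first. Given the identifiers alone, the two copies have correlation $\|\Pi\bar\psi(x)\|^2$. By (9) and (8),
$$\mathbb E\mu_j^2=\tfrac2\pi\,\mathbb E\arcsin\|\Pi\bar\psi(x)\|^2\le\mathbb E\|\Pi\bar\psi(x)\|^2\le n/D.\qquad∎$$

## V Proof of Theorem 3

*Upper bounds.* Let $n$ be at least the threshold of Theorem 1 with $\varepsilon=1$. In our regime this forces $n/\ell\to\infty$. If $r\ge1/2$ and $f\le1/n$, then (3) gives
$$\Lambda(n)\ge\frac12\ln\frac n{8e\ell}-1>1.$$
So $N(\ell)$ lies below the threshold. Taking logarithms, and letting $\eta\to0$ in the Gaussian case, gives all three upper bounds.

*Lower bounds.* Fix $\eta\in(0,1)$. For the sketch, take $k=\lfloor(1-\eta)\ln\ell/(2\beta)\rfloor$. Then $k=d^{o(1)}$, so $v\to0$ and $\ln D=(1+o(1))k\ln(qd)$. Also $\ell\rho^{2k}\ge\ell^\eta$, whereas $\ln D=\ell^{o(1)}$. Theorem 2 gives $r\to1$ and $f=O(\ell/D)$.

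For the tuple code in case (b), take $k=\lfloor(1-\eta)\ln\ell/\beta\rfloor$ and $h=\lfloor\ell/b\rfloor$, and pad the code to $\ell$ bits. Here $b=\ell^{o(1)}$, so $h\rho^k\to\infty$. Again $r\to1$ and $f=O(\ell/D)$, now with $\ln D=k\ln q$.

In either case, choose $n=\lfloor D/\ell^2\rfloor$. Then $nf\to0$, $\Lambda(n)\le1/\ell$ and $\ln n=(1-o(1))\ln D$. Letting $\eta\to0$ slowly completes the proof. ∎

## VI Proof of Theorem 4

Suppose that $r\ge11\ell n^{-\alpha}$. Then $n\ge(11\ell/r)^{2+\ln(qd)/\beta}$, so Theorem 1(a) applies with $\varepsilon=r$. The same inequality gives $rn/\ell\ge121$. Since $f\le1/n$, inequality (3) yields
$$\Lambda(n)\ge r\Big(\ln\frac{rn}{4e\ell}-1\Big)\ge r\Big(\ln\frac{121}{4e}-1\Big)>r,$$
which contradicts $\Lambda(n)\le r$. ∎
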